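\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Counting Proof of the Lower Bound for Randomized Shared-Memory Leader Election under Bounded Write Contention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short counting proof of the lower bound of Alistarh, Gelashvili and Nadiradze for randomized obstruction-free leader election from read/write registers. If at most $\kappa\ge1$ of the $n$ processors are ever simultaneously poised to write to the same register, then some processor, running alone, must access at least $\log n/\log(\kappa+1)$ registers before returning, whatever its coin flips. The proof runs the processors one after another and uses no external result. It also strengthens the statement, since it counts distinct registers rather than steps.
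\end{abstract}

\section{Introduction}

In leader election, each of $n$ asynchronous processors tries to become the unique leader, and reports \emph{win} or \emph{lose}. Two processors may never both win, and a processor that runs alone must win. With read/write registers, the standard solution is a tournament tree, which takes $O(\log n)$ expected steps per processor~\cite{AGTV}.

Alistarh, Gelashvili and Nadiradze~\cite{AGN} studied this problem under \emph{write contention} $\kappa$, meaning that at most $\kappa$ processors are ever simultaneously poised to write to one register. Their main theorem states that every randomized obstruction-free algorithm of this kind has a processor which, running alone, takes $\Omega(\log n/\log(2\kappa+4))$ steps with probability $1$. The theorem covers even \emph{weak} leader election, where a contended execution need not have a winner. For this problem and $\kappa\ge2$, they match the bound with a $\kappa$-ary tree of Lamport's splitters~\cite{Lamport}.

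Their proof, the simplest earlier one that we know, rests on a deterministic bound due to Yang and Anderson~\cite{YA}, as presented by Attiya and Ellen~\cite{AE}. It maintains, round by round, a shrinking set of processors that have not observed each other. In each round it builds a conflict graph, bounds two kinds of edges, extracts an independent set by Tur\'an's theorem, and erases all other processors from the execution.

This paper replaces that construction by a single count. Give each register a \emph{quota} in $\{0,\dots,\kappa\}$, and run the processors one after another. A processor about to write to a register is stopped there forever, unless the register already has its quota of stopped processors. The key observation is that any processor can be made to win by changing only the quotas of the registers in its own solo execution. If there are $a_p$ such registers for processor $p$, then $p$ wins for at least a $(\kappa+1)^{-a_p}$ fraction of all choices of quotas. No choice has two winners, so
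\[
\sum_{p=1}^{n}(\kappa+1)^{-a_p}\le 1,
\]
and some $a_p$ is at least $\log n/\log(\kappa+1)$.

The argument needs no rounds, conflict graphs or erasure, and it never interleaves two processors. Sections~\ref{sec:fixed} and~\ref{sec:random} give it in full. Section~\ref{sec:remote}, which is not needed for the main theorem, shows that the same count also bounds the number of distinct \emph{remote} registers accessed.

\section{Related Work}

Yang and Anderson~\cite{YA} proved that deterministic mutual exclusion with write contention $\kappa$ requires $\Omega(\log_\kappa n)$ remote references in some solo execution. For \emph{distinct} remote variables they obtained $\Omega(\sqrt{\log_\kappa n})$, and they removed the square root when contention among all accesses, including reads, is bounded. The conference version~\cite{AGNconf} of~\cite{AGN} used a different argument to obtain $\Omega(\log n/\kappa^2)$ expected steps for randomized leader election. The idea of handling randomization by fixing a cheapest solo execution for each processor comes from~\cite{AGN}, and we reuse it.

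More recently, Alistarh, Ellen and Fedorov~\cite{AEF} extended the independent-set method to algorithms in which at most $Q\ge2$ different \emph{values} are pending at a register, obtaining $\Omega(\log n/(\log\log n+\log Q))$ steps. Alistarh and Ellen~\cite{AE26} showed that, with unrestricted contention, obstruction-free leader election has constant solo step complexity.

Our proof draws on two older ideas. Stopping a processor just before it writes is the covering technique of Burns and Lynch~\cite{BL}. Accumulating such processors at the registers that another processor will access is familiar from lower bounds on contention~\cite{DHW,EHS}. The second idea is to bound a sum by exhibiting disjoint events, as in the usual proofs of Kraft's inequality and of the set-pair inequalities of Bollob\'as~\cite{Bollobas} and Tuza~\cite{Tuza}. The closest use of it in shared memory that we know is by Aspnes and Ellen~\cite{AspnesEllen}, who count orderings of the registers to bound the solo executions of anonymous adopt-commit objects. Our contribution is the quota schedule and its analysis, which we have not found in earlier work.

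\section{Model, Preliminaries, and Problem Statement}

We work in the model of~\cite{AGN}. Processors $1,\dots,n$ communicate through atomic multi-writer registers with fixed initial values. A \emph{step} reads or writes one register. Before its first step and after each step, a processor may compute locally and flip coins. This determines either its return value or the next step, which it is then \emph{poised} to take.

An \emph{execution} is a finite sequence of steps from the initial configuration, together with possible outcomes of the coin flips. Any processor may be delayed indefinitely. An algorithm has \emph{write contention at most $\kappa$}, for an integer $\kappa\ge1$, if no execution ends with more than $\kappa$ processors poised to write to the same register. As in~\cite{AGN}, this bound is required for all outcomes of the coin flips. Single-writer registers give $\kappa=1$.

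A \emph{solo execution} of $p$ is an execution in which only $p$ takes steps. It is \emph{complete} if $p$ returns.

\begin{definition}[Weak Leader Election]\label{def:wle}
An algorithm with return values \emph{win} and \emph{lose} solves weak leader election if it satisfies the following.
\begin{enumerate}
\item (Leader Uniqueness) No execution has two processors returning \emph{win}.
\item (Solo Output) Every processor has a complete solo execution, and returns \emph{win} in all of its complete solo executions.
\end{enumerate}
\end{definition}

The existence of a complete solo execution is the only progress condition we need. It follows from obstruction-freedom, deterministic or with probability $1$, so the definition includes all algorithms considered in~\cite{AGN}.

We use one basic fact. Let $\sigma$ be a solo execution of $p$. If $p$ has not yet started, and no register accessed in $\sigma$ has yet been written, then $p$ can \emph{replay} $\sigma$, taking the same steps with the same coin flips. Indeed, each read returns the initial value or $p$'s own latest write to that register, just as in $\sigma$.

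\section{Lower Bound for Fixed Solo Executions}\label{sec:fixed}

The following inequality applies to deterministic and randomized algorithms alike.

\begin{theorem}\label{thm:sum}
Consider a weak leader election algorithm from read/write registers with write contention at most $\kappa$. For each processor $p$, fix a complete solo execution $\sigma_p$, and let $A_p$ be the set of registers accessed in $\sigma_p$. Then
\[
\sum_{p=1}^{n}(\kappa+1)^{-|A_p|}\le 1.
\]
\end{theorem}

\begin{proof}
Let $R=A_1\cup\dots\cup A_n$, a finite set. Given a \emph{quota} $f(r)\in\{0,1,2,\dots\}\cup\{\infty\}$ for each $r\in R$, define an execution $E(f)$ by giving one turn to each processor $i=1,\dots,n$, in this order:
\begin{quote}
If a register in $A_i$ has already been written, skip $i$. Otherwise, let $i$ replay $\sigma_i$. However, if $i$ becomes poised to write to a register $r$ at which fewer than $f(r)$ processors are parked, then \emph{park} $i$ at $r$: it takes no further step, and remains poised to write to $r$.
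\end{quote}
A processor that is neither skipped nor parked finishes its replay and wins.

\medskip\noindent
\textbf{Claim.} \emph{For every $p$, any choice of quotas on $R\setminus A_p$ can be extended by quotas in $\{0,\dots,\kappa\}$ on $A_p$ so that $p$ wins.}
\medskip

First give every register in $A_p$ the quota $\infty$, and run the turns of $1,\dots,p-1$. No register in $A_p$ is written. For $r\in A_p$, let $k_r$ be the number of processors now parked at $r$. They are all poised to write to $r$, so $k_r\le\kappa$.

Now lower the quota of each $r\in A_p$ to $k_r$. The first $p-1$ turns do not change. Indeed, a first difference could arise only when a processor is poised to write to some $r\in A_p$. In the original run, this processor became one of the $k_r$ processors parked at $r$. It therefore finds fewer than $k_r$ parked there, and is parked in the new run too.

Thus, when $p$'s turn comes, every register in $A_p$ is unwritten and has its quota filled. So $p$ is neither skipped nor parked, which proves the claim.

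\medskip
By the claim, $p$ wins in $E(f)$ for at least $(\kappa+1)^{|R|-|A_p|}$ of the functions $f\colon R\to\{0,\dots,\kappa\}$. By Leader Uniqueness, no function is counted for two processors. Hence $\sum_p(\kappa+1)^{|R|-|A_p|}\le(\kappa+1)^{|R|}$, as required.
\end{proof}

\section{Randomized Lower Bound}\label{sec:random}

The main theorem follows by choosing the executions $\sigma_p$ to be as cheap as possible.

\begin{theorem}\label{thm:main}
Every randomized weak leader election algorithm for $n$ processors from read/write registers, with write contention at most $\kappa\ge1$, has a processor that accesses at least
\[
\frac{\log n}{\log(\kappa+1)}
\]
distinct registers in each of its complete solo executions. In particular, its worst-case solo step complexity is $\Omega\bigl(\frac{\log n}{\log(2\kappa+4)}\bigr)$ with probability $1$, against an oblivious adversary.
\end{theorem}

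\begin{proof}
For each $p$, choose $\sigma_p$ to minimize $|A_p|$. By Theorem~\ref{thm:sum}, some $p$ satisfies $(\kappa+1)^{-|A_p|}\le1/n$, that is, $|A_p|\ge\log n/\log(\kappa+1)$. By minimality, every complete solo execution of $p$ accesses at least this many registers, and so has at least this many steps. The choice of $p$ depends only on the algorithm. An oblivious adversary can therefore schedule $p$ alone, and no outcome of the coin flips lets $p$ return sooner.
\end{proof}

This proves Theorem~3 of~\cite{AGN}, and their deterministic Theorem~2 is a special case. The inequality also shows that most processors are slow: for any $t$, at most $(\kappa+1)^t$ processors have a complete solo execution that accesses at most $t$ registers.

\section{A Complementary Bound for Remote Registers}\label{sec:remote}

Suppose now that each register is \emph{local} to at most one processor, fixed in advance, and is \emph{remote} to all others.

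\begin{theorem}\label{thm:remote}
Under the assumptions of Theorem~\ref{thm:main}, some processor accesses at least $\log(n/2)/\log(2\kappa+2)$ distinct remote registers in each of its complete solo executions.
\end{theorem}

\begin{proof}
Let $B_p\subseteq A_p$ consist of the registers remote to $p$, and choose $\sigma_p$ to minimize $|B_p|$. Call a set $S$ of processors \emph{separated} if no register in $B=\bigcup_{p\in S}B_p$ is local to a member of $S$. For every separated $S$,
\begin{equation}\label{eq:separated}
\sum_{p\in S}(\kappa+1)^{-|B_p|}\le1.
\end{equation}
To see this, repeat the proof of Theorem~\ref{thm:sum} with only the processors in $S$, and count only the functions $f$ that are $0$ outside $B$. For $p\in S$, a register $r\in A_p\setminus B_p$ is local to $p$. It therefore lies outside $B$, and no other member of $S$ accesses it, so the claim gives it the quota $k_r=0$. Hence $p$ wins for at least $(\kappa+1)^{|B|-|B_p|}$ of these $(\kappa+1)^{|B|}$ functions, which proves~\eqref{eq:separated}.

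Now mark each processor independently with probability $1/2$. Let $S$ consist of the marked processors $p$ for which no register in $B_p$ is local to a marked processor. This set is separated. The registers in $B_p$ are local to at most $|B_p|$ processors, none of which is $p$, so $\Pr[p\in S]\ge2^{-1-|B_p|}$. Taking expectations in~\eqref{eq:separated} gives $\sum_{p=1}^n(2\kappa+2)^{-|B_p|}\le2$. Some term is at most $2/n$, and the theorem follows by minimality.
\end{proof}

Any mutual exclusion algorithm in which a lone processor enters the critical section satisfies Definition~\ref{def:wle}, if each processor returns \emph{win} on entering and never leaves. So, for algorithms whose steps read or write a single register, Theorem~\ref{thm:remote} removes the square root from Yang and Anderson's bound on distinct remote variables, without restricting concurrent reads.

\section{Conclusion}

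The trade-off between write contention and solo step complexity follows from counting quota assignments: each assignment has at most one winner, and each processor can be made the winner through the quotas of its own registers.

The contention bound enters only once, in the inequality $k_r\le\kappa$. Since $k_r$ counts processors, the proof does not apply when only the number of pending values is bounded. It would be interesting to know whether a different count can remove the $\log\log n$ term from the bound of~\cite{AEF} in that setting.

\end{document}
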